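# Clustering and Matching Unknown Quantum States with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence clustering and matching of $K$ sources of unknown mixed quantum states. At each step, the learner requests a copy from one source. It may store copies and measure them jointly, and it must determine which sources are identical with error probability at most $\delta$. We show that the optimal expected number of copies is $(1+o(1))\log(1/\delta)/T^*(\rho)$ at every instance $\rho$, and we give one explicit algorithm that attains this value at all instances. The constant $T^*(\rho)$ has a max–min formula that involves no tensor powers. In it, the closest alternative instance of the classical theory is replaced by an analytic disc whose boundary visits the alternatives. The natural candidate for $T^*(\rho)$, based on the Holevo information, is correct for two hypotheses and for commuting states. For odd state identification, however, it is wrong at every non-commuting instance. Our results extend to general convex hypotheses. They also give a formula without regularization, and a strong converse, for the quantum Stein exponent against a composite i.i.d. alternative.

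## I. Introduction

The sequential design of experiments goes back to Chernoff [1]. In its bandit form, a learner repeatedly chooses which of $K$ unknown sources to sample, and stops once it can answer a question about them with error probability at most $\delta$. For classical sources, the optimal expected number of samples is known to first order as $\delta\to0$. Garivier and Kaufmann [2] determined it for best arm identification, using the change of measure in [3]. Yavas et al. [4] determined it for clustering and matching on a finite alphabet, where the answer is a max–min of generalized Jensen–Shannon divergences.

The same questions arise when the data are quantum, for example when one compares uncharacterized state-preparation devices. Guţă and Kotłowski [5] study the classification of a qubit from labeled copies. Sentís et al. [6] find the optimal measurement for clustering systems prepared in two unknown pure states. Fanizza et al. [7] bound the worst-case cost of testing whether all states in a collection are equal. To our knowledge, the instance-optimal cost of clustering unknown mixed states has remained open. We determine it in this paper.

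### A. Problem Setting

Arm $i$ emits copies of an unknown state $\rho_i$ on $\mathbb C^d$. A hypothesis is a partition of the arms, and it asserts that arms in the same block emit the same state. This is the quantum counterpart of the formulation in [4]. Three examples follow.

1. *Classification and matching:* A test arm equals one of several unknown reference arms, and the learner must say which. With several test arms, the answer is a matching.
2. *Odd state identification:* All but one of $K\ge3$ arms emit the same state, and the learner must find the exception.
3. *Clustering into a given number of groups:* Every partition with the prescribed number of blocks is a hypothesis.

### B. The Relative-Entropy Bound and Composite Quantum Testing

For two known states, the optimal sequential test is governed by the quantum relative entropy $D$ [8], [9]. Valid sequential tests for composite hypotheses are constructed in [10]. It is therefore natural to expect that clustering costs $\log(1/\delta)/T_\chi(\rho)$ copies, where

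$$T_\chi(\rho)=\max_{w\in\Sigma_K}\ \inf_{\mu\in\mathrm{Alt}(\rho)}\ \sum_{i=1}^K w_iD(\rho_i\|\mu_i).\tag{1}$$

Here $\Sigma_K$ is the probability simplex, and $\mathrm{Alt}(\rho)$ contains the instances with a different answer. For each alternative partition, the infimum is a sum of Holevo informations.

The difficulty is that the learner must rule out all alternatives with the same copies. Classically, it intersects the acceptance regions of the individual tests. The corresponding quantum measurements need not commute. Indeed, the Stein exponent against a composite i.i.d. alternative is given in [11] by a limit over tensor powers. It can be smaller than the least relative entropy [11], even with two alternative states [12]. The generalized quantum Stein's lemma [13]–[15] concerns alternatives that are closed under tensor products, which i.i.d. alternatives are not. Recent work treats alternatives that are rotations of one state [16] and universal testing [17]. We are not aware of an earlier general formula for the composite exponent that avoids the limit over tensor powers.

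### C. Contributions

1. We define a constant $T^*(\rho)$ through $d\times d$ matrix-valued holomorphic functions. Theorem 1 shows that every $\delta$-correct algorithm uses at least $\mathrm{kl}(\delta\|1-\delta)/T^*(\rho)$ copies in expectation, even with unlimited quantum memory.
2. Theorem 2 gives a $\delta$-correct algorithm whose expected number of copies is at most
$$\frac{\log\frac1\delta}{T^*(\rho)}\Big(1+O\Big(\big(\log\tfrac1\delta\big)^{-1/6}\Big)\Big)$$
at every instance. The states need not have full rank, and the algorithm never evaluates $T^*$.
3. Theorem 3 shows that $T^*=T_\chi$ for clustering problems with two hypotheses or with commuting states. For odd state identification, $T^*<T_\chi$ whenever the two states do not commute.
4. Corollary 1 shows that the same formula gives the composite Stein exponent at every fixed type-I error.

We use several ideas from earlier work. Complex interpolation for quantum divergences appears in [18]. Passing from plurisubharmonic envelopes to holomorphic functions is standard in complex geometry [19], [20], and we rely on theorems of Poletsky [21] and Ohsawa and Takegoshi [22]. Amplifying a small overlap with a purified tensor power is central to [13], [15]. We do this with the Chebyshev approximation of the OR function [23]. Our statistic is built from universal states, as in [24], and estimating before testing goes back to Kiefer and Sacks [25].

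Section II states the problem. Section III proves the lower bound, and Section IV presents the algorithm. Section V evaluates the constant for clustering problems. Section VI proves the upper bound, Section VII discusses consequences, and Section VIII concludes.

## II. Problem Formulation

### A. Notation

Logarithms are natural. Let $\mathcal D$ be the set of density matrices on $\mathbb C^d$, where $d\ge2$. We write $H$ for the von Neumann entropy, $D$ for the quantum or classical relative entropy, and $\mathrm{kl}$ for the binary relative entropy. The Schatten norms are $\|\cdot\|_p$, and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. A *test* is an operator $0\le M\le I$. The spectral projector of an observable $Z$ on $[b,\infty)$ is $\{Z\ge b\}$.

For a full-rank state $\mu$, put $\|X\|_\mu=\|\mu^{-1/2}X\|_\infty$. Thus $\|X\|_\mu^2$ is the least $a$ such that $XX^\dagger\le a\mu$, and $\|X\|_2\le\|X\|_\mu$.

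For $v\in[0,\infty)^K$, let $|v|=\sum_iv_i$, and let $\mathbf 1$ be the all-one vector. Operations on tuples of matrices act componentwise. For a tuple $X$ and a vector $n$ of nonnegative integers, put $X^{\otimes n}=\bigotimes_iX_i^{\otimes n_i}$.

The span $\mathcal A_n$ of all $X^{\otimes n}$ is a $*$-algebra. As a Hilbert space, it is $\bigotimes_i\mathrm{Sym}^{n_i}(\mathbb C^{d\times d})$, so its dimension is at most $(|n|+1)^{Kd^2}$. Tuples of unitaries already span it, because a polynomial that vanishes on all such tuples is zero.

We use the Powers–Størmer inequality [26]: $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\ge0$. Equivalently,

$$\min_{0\le M\le I}\big[\operatorname{Tr}(I-M)A+\operatorname{Tr}MB\big]\le\operatorname{Tr}A^{1/2}B^{1/2}.\tag{2}$$

Integrals over the unit circle $\mathbb T$ use normalized arc length. If a vector-valued function $F$ is holomorphic near the closed unit disc, then subharmonicity gives

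$$\log\|F(0)\|_2^2\le\int_{\mathbb T}\log\|F\|_2^2.\tag{3}$$

### B. Problem Statement

A problem consists of a finite set $\mathcal C$ of at least two hypotheses, with a set $\Lambda_\sigma\subseteq\mathcal D^K$ for each $\sigma\in\mathcal C$. An *instance* is a tuple $\rho$ that lies in exactly one of these sets. We denote its hypothesis by $\sigma_\rho$.

**Assumption 1.** Each $\Lambda_\sigma$ is compact and convex, and it contains a tuple of full-rank states. Instances are dense in each $\Lambda_\sigma$.

Fix $\kappa$ such that each $\Lambda_\sigma$ contains a tuple whose components are all at least $I/\kappa$. Put $\mathcal S_\sigma=\bigcup_{\sigma'\ne\sigma}\Lambda_{\sigma'}$ and $\mathrm{Alt}(\rho)=\mathcal S_{\sigma_\rho}$. More generally, $\mathcal S$ denotes any nonempty finite union of compact convex subsets of $\mathcal D^K$, each containing such a tuple. The set of its full-rank tuples is $\mathcal S^\circ$.

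In a *clustering problem*, $\mathcal C$ is a family of partitions of $\{1,\dots,K\}$, none of which refines another. The set $\Lambda_\sigma$ consists of the tuples that are constant on each block of $\sigma$. Assumption 1 holds because $\Lambda_\sigma$ contains $(I/d,\dots,I/d)$ and meets every other $\Lambda_{\sigma'}$ in a set of lower dimension. The assumption also covers testing among finitely many known full-rank states, and finding the arm with the largest expectation of a non-scalar observable.

**Definition 1.** An algorithm keeps a quantum memory and a classical history. At each step, it uses the history either to stop and answer or to request a copy from one arm. It may then apply any quantum instrument to the memory and the new copy. Let $N_i$ be the total number of copies of arm $i$, and let $\tau=\sum_iN_i$. The algorithm is *$\delta$-correct* if, at every instance $\rho$, it stops almost surely and answers $\sigma_\rho$ with probability at least $1-\delta$.

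By linearity and complete positivity, there are operators $M_{n,o}\ge0$ such that the probability of stopping with counts $n$ and output $o$ is

$$P_\rho(n,o)=\operatorname{Tr}M_{n,o}\,\rho^{\otimes n}\qquad\text{for all }\rho\in\mathcal D^K.\tag{4}$$

These probabilities sum to at most one. The lower bound uses no other property of the model.

## III. A Converse (Lower) Bound

We first define the quantity that replaces the inner infimum in (1).

**Definition 2.** Let $\rho\in\mathcal D^K$. A *disc* for $(\rho,\mathcal S)$ consists of:

- a tuple $X(z)$ of $d\times d$ matrices, holomorphic near the closed unit disc, with $X_i(0)X_i(0)^\dagger=\rho_i$;
- a Borel set $E\subseteq\mathbb T$ of measure $\theta>0$;
- a Borel map $\mu:E\to\mathcal S^\circ$ with finitely many values.

Its *cost on arm $i$* is

$$c_i=\int_{\mathbb T}\log a_i(\zeta),\qquad a_i(\zeta)=\begin{cases}\|X_i(\zeta)\|_{\mu_i(\zeta)}^2,&\zeta\in E,\\ \|X_i(\zeta)\|_2^2,&\zeta\notin E.\end{cases}$$

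For $v\in[0,\infty)^K$, define

$$\Gamma_v(\rho,\mathcal S)=\inf_{\text{discs}}\frac1\theta\sum_{i=1}^Kv_ic_i.\tag{5}$$

For an instance $\rho$, define

$$T^*(\rho)=\max_{w\in\Sigma_K}\Gamma_w(\rho,\mathrm{Alt}(\rho)).\tag{6}$$

Multiplying $X_i$ on the right by a constant unitary does not change the costs. We may therefore prescribe any center $X(0)$ with $X(0)X(0)^\dagger=\rho$.

By (3), all costs are nonnegative, and a constant disc gives $\Gamma_v\le|v|\log\kappa$. As an infimum of linear functions, $\Gamma_v$ is homogeneous, concave and upper semicontinuous in $v$. Hence the maximum in (6) is attained.

The maximum is also positive. Take $X(0)=\rho^{1/2}$ and apply (3) to $\langle\rho_i^{1/2},X_i(z)\rangle$. This function has modulus at most $\|X_i\|_2$, and at most $\|\rho_i^{1/2}\mu_i^{1/2}\|_1\|X_i\|_{\mu_i}$. Therefore

$$\Gamma_w(\rho,\mathcal S)\ge\min_{\mu\in\mathcal S}\sum_iw_i\log\|\rho_i^{1/2}\mu_i^{1/2}\|_1^{-2},$$

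which is positive when $\rho\notin\mathcal S$ and $w$ is uniform.

The next lemma plays the role of the change of measure in [3, Lemma 1].

**Lemma 1.** Consider an algorithm with finitely many possible outputs and $\mathbb E_\rho[\tau]<\infty$. Every disc for $(\rho,\mathcal S)$ satisfies

$$\sum_i c_i\,\mathbb E_\rho[N_i]\ge\int_ED(P_\rho\|P_{\mu(\zeta)}).\tag{7}$$

*Proof.* Outside $E$, set $\mu_i(\zeta)=X_i(\zeta)X_i(\zeta)^\dagger/a_i(\zeta)$. This is defined at all but finitely many points, and $X_iX_i^\dagger\le a_i\mu_i$ almost everywhere on $\mathbb T$. Applying (3) to $M_{n,o}^{1/2}X(z)^{\otimes n}$ gives

$$\log P_\rho(n,o)\le\sum_in_ic_i+\int_{\mathbb T}\log P_{\mu(\zeta)}(n,o).\tag{8}$$

Rearrange, multiply by $P_\rho(n,o)$, and sum over $(n,o)$. We may exchange the sum and the integral because $p\log(p/q)\ge p-q$. This gives (7) with $\mathbb T$ in place of $E$. The integrand is nonnegative, since $P_\rho$ has mass one and $P_{\mu(\zeta)}$ has mass at most one. ∎

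**Theorem 1.** Under Assumption 1, every $\delta$-correct algorithm with $\delta\in(0,\frac12)$ satisfies, at every instance $\rho$,

$$\mathbb E_\rho[\tau]\ge\frac{\mathrm{kl}(\delta\|1-\delta)}{T^*(\rho)}=\frac{\log\frac1\delta}{T^*(\rho)}-O(1).$$

*Proof.* We may assume that $\mathbb E_\rho[\tau]<\infty$. By (4), the probability of answering $\sigma_\rho$ is lower semicontinuous on $\mathcal D^K$. It is at most $\delta$ on a dense subset of $\mathrm{Alt}(\rho)$, and hence on all of $\mathrm{Alt}(\rho)$.

By data processing, the integrand in (7) is at least $\mathrm{kl}(1-\delta\|\delta)=\mathrm{kl}(\delta\|1-\delta)$. Put $w_i=\mathbb E_\rho[N_i]/\mathbb E_\rho[\tau]$. Dividing (7) by $\theta$ and taking the infimum over discs gives $\mathbb E_\rho[\tau]\,\Gamma_w(\rho,\mathrm{Alt}(\rho))\ge\mathrm{kl}(\delta\|1-\delta)$. ∎

## IV. An Estimate-and-Certify Strategy and an Achievability (Upper) Bound

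**Statistic.** Let $d\mu$ denote the uniform probability measure on a convex set, within its affine hull. Define

$$\omega_n=\int_{\mathcal D^K}\mu^{\otimes n}\,d\mu,\qquad\omega_{\sigma,n}=\frac1{|\mathcal C|-1}\sum_{\sigma'\ne\sigma}\int_{\Lambda_{\sigma'}}\mu^{\otimes n}\,d\mu,$$

and

$$Z_{\sigma,n}=\log\omega_n-\log\omega_{\sigma,n},\qquad\gamma_n=e\,|\mathcal C|\,(|n|+1)^{Kd^2}.$$

A large outcome of the single observable $Z_{\sigma,n}$ is evidence against all hypotheses other than $\sigma$.

**Lemma 2.** The operators $\omega_n$ and $\omega_{\sigma,n}$ are positive definite and commute. For $\rho\in\mathcal D^K$ and $\mu\in\mathcal S_\sigma$,

$$\rho^{\otimes n}\le\gamma_n\omega_n,\qquad\operatorname{Tr}\mu^{\otimes n}e^{Z_{\sigma,n}}\le\gamma_n.\tag{9}$$

*Proof.* Let $\Lambda\subseteq\mathcal D^K$ be compact and convex, let $\mu\in\Lambda$, and put $t=1/(|n|+1)$. The subset $(1-t)\mu+t\Lambda$ has relative volume at least $t^{Kd^2}$. Each of its elements $\mu'$ satisfies

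$$\mu'^{\otimes n}\ge(1-t)^{|n|}\mu^{\otimes n}\ge e^{-1}\mu^{\otimes n}.$$

This proves the first inequality in (9). It also gives $\mu^{\otimes n}\le\gamma_n\omega_{\sigma,n}$ for $\mu\in\mathcal S_\sigma$, and positive definiteness follows.

The operator $\omega_n$ commutes with $U^{\otimes n}$ for every tuple $U$ of unitaries. Hence it commutes with $\omega_{\sigma,n}\in\mathcal A_n$. It follows that $\operatorname{Tr}\omega_{\sigma,n}e^{Z_{\sigma,n}}=1$, which proves the second inequality. ∎

**Estimation.** Fix an informationally complete measurement with finitely many outcomes. To estimate an arm, measure its copies one at a time. Then choose a state whose outcome distribution is closest in $\ell_\infty$ to the observed frequencies.

**Sampling and stopping.** The algorithm finds the smallest batch that would certify an answer if its estimate were exact. It enlarges that batch slightly and measures it.

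> **Algorithm 1.** For $j=1,2,\dots$, put $\ell=j+\log\frac1\delta$ and $h=\lceil\ell^{5/6}\rceil$, and run the following round on fresh copies.
>
> 1. Form an estimate $\hat\rho$ from $h$ copies of each arm.
> 2. Among the pairs $(\sigma,n)$ with $|n|\le\ell^2$ and
> $$\operatorname{Tr}\hat\rho^{\otimes n}\{Z_{\sigma,n}\ge\ell+2h\}\ge\tfrac12,$$
> choose one with the smallest $|n|$. If there is none, end the round. This step uses no copies.
> 3. Put $n'=n+h\mathbf 1$. Request $n'_i$ copies of each arm $i$ and measure $Z_{\sigma,n'}$.
> 4. If the outcome is at least $\ell+\log\gamma_{n'}$, stop and answer $\sigma$.

**Theorem 2.** Under Assumption 1, Algorithm 1 is $\delta$-correct for every $\delta\in(0,1)$. At every instance $\rho$, as $\delta\to0$,

$$\mathbb E_\rho[\tau]\le\frac{\log\frac1\delta}{T^*(\rho)}+O\Big(\big(\log\tfrac1\delta\big)^{5/6}\Big).$$

*Proof.* See Section VI. ∎

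Theorems 1 and 2 have the same leading term, so the optimal constant is $1/T^*(\rho)$.

## V. Evaluation for Clustering Problems

For a block $B$, put $w_B=\sum_{i\in B}w_i$ and $\bar\rho_B=\sum_{i\in B}w_i\rho_i/w_B$. Its weighted Holevo information is

$$\chi_B(\rho,w)=w_BH(\bar\rho_B)-\sum_{i\in B}w_iH(\rho_i),$$

with $\chi_B=0$ if $w_B=0$. Donald's identity [27], which follows by expanding the relative entropies, states that for every state $\nu$,

$$\sum_{i\in B}w_iD(\rho_i\|\nu)=\chi_B(\rho,w)+w_BD(\bar\rho_B\|\nu).\tag{10}$$

For clustering problems, (1) therefore becomes

$$T_\chi(\rho)=\max_{w\in\Sigma_K}\ \min_{\sigma\ne\sigma_\rho}\ \sum_{B\in\sigma}\chi_B(\rho,w).$$

For commuting states, this is the classical constant of [4, Th. 1].

**Theorem 3.** Let $\rho$ be an instance of a clustering problem.

(a) We always have $T^*(\rho)\le T_\chi(\rho)$.

(b) Equality holds if the states $\rho_i$ commute or if $|\mathcal C|=2$.

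(c) In odd state identification with $K\ge3$ arms, equality holds if and only if the odd state commutes with the common state.

*Proof.* See Appendix B. ∎

Consider classification with two unknown reference states $\rho_1\ne\rho_2$. By (b), its constant is their Holevo capacity,

$$T^*(\rho)=\max_{0\le p\le1}\big[H(p\rho_1+(1-p)\rho_2)-pH(\rho_1)-(1-p)H(\rho_2)\big].$$

By (c), the Holevo formula already fails for three qubit sources and three hypotheses.

## VI. Proof of Theorem 2

Section VI-A shows that $\Gamma_v$ is Lipschitz and relates it to a plurisubharmonic function. Section VI-B shows that $\Gamma_v$ describes the performance of tests, and of our statistic, on finitely many copies. Sections VI-C and VI-D then analyze the algorithm.

The constants $C$ and $N_0$ depend only on $K$, $d$, $\kappa$ and $|\mathcal C|$. They may change from line to line.

### A. Properties of $\Gamma_v$

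**Lemma 3.** For $\mu\in\mathcal S$ and $s>0$, there is $\mu'\in\mathcal S^\circ$ with the following property. For every $i$, if $XX^\dagger\le\mu_i$ and $\|Y-X\|_2\le s$, then $YY^\dagger\le e^{2\kappa s}\mu'_i$.

*Proof.* Choose $\nu$ in the same convex piece as $\mu$, with $\nu_i\ge I/\kappa$ for all $i$. Put $\mu'=(\mu+\kappa s\nu)/(1+\kappa s)$. Then

$$YY^\dagger\le(1+s)XX^\dagger+(1+s^{-1})s^2I\le(1+s)(\mu_i+sI)\le(1+s)(1+\kappa s)\mu_i'.$$

The claim follows because $\kappa\ge1$. ∎

**Lemma 4.** Let $\rho=AA^\dagger$ and $\rho'=BB^\dagger$ lie in $\mathcal D^K$, with $\|A_i-B_i\|_2\le s$ for all $i$. Then

$$|\Gamma_v(\rho,\mathcal S)-\Gamma_v(\rho',\mathcal S)|\le2\kappa s|v|.$$

*Proof.* Change the phase of $B_i$ so that $\langle A_i,B_i\rangle\ge0$. This does not increase the distance. A rotation in the plane of $A_i$ and $B_i$ is then a unitary map $W_i$ of the Hilbert space $\mathbb C^{d\times d}$ with $W_iA_i=B_i$ and $\|W_i-\mathrm{id}\|\le s$.

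Take a disc centered at $A$. Replace $X_i$ by $W_iX_i$, and replace each value of $\mu$ by the tuple given by Lemma 3. The result is a disc centered at $B$. Outside $E$, the function $a_i$ is unchanged. On $E$, Lemma 3 applied to $X_i/\sqrt{a_i}$ shows that $a_i$ grows by a factor of at most $e^{2\kappa s}$. Thus each $c_i/\theta$ grows by at most $2\kappa s$. Exchanging $A$ and $B$ gives the other inequality. ∎

We use Poletsky's theorem [21] in the following form. If $\varphi:\mathbb C^q\to[-\infty,\infty)$ is upper semicontinuous, then

$$\Phi(x)=\inf\Big\{\int_{\mathbb T}\varphi\circ F:\ F\text{ is holomorphic near the closed unit disc},\ F(0)=x\Big\}$$

is plurisubharmonic or identically $-\infty$. Constant maps show that $\Phi\le\varphi$.

Given $v$ and $r\ge0$, we apply this theorem on $(\mathbb C^{d\times d})^K$ to the upper semicontinuous function

$$\varphi(X)=\min\Big\{\sum_iv_i\log\|X_i\|_2^2,\ \inf_{\mu\in\mathcal S^\circ}\sum_iv_i\log\|X_i\|_{\mu_i}^2-r\Big\}.\tag{11}$$

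Terms with $v_i=0$ are omitted.

**Lemma 5.** If $AA^\dagger=\rho\in\mathcal D^K$, then $\Phi(A)\ge0$ if and only if $\Gamma_v(\rho,\mathcal S)\ge r$.

*Proof.* Every disc centered at $A$ satisfies

$$\sum_iv_ic_i-r\theta\ge\int_{\mathbb T}\varphi\circ X\ge\Phi(A).$$

This proves the "only if" direction.

Conversely, suppose that $\Gamma_v(\rho,\mathcal S)\ge r$. Take a dense sequence in $\mathcal S^\circ$, and let $\varphi_k$ be (11) with the infimum restricted to the first $k$ terms. Then $\varphi_k\downarrow\varphi$.

Fix a holomorphic $X$ with $X(0)=A$. Let $E$ be the part of $\mathbb T$ on which the second expression in $\varphi_k\circ X$ is the smaller one, and let $\mu(\zeta)$ be the first minimizer. Then

$$\int_{\mathbb T}\varphi_k\circ X=\sum_iv_ic_i-r\theta\ge0,$$

by (5) if $\theta>0$ and by (3) if $\theta=0$. Monotone convergence gives $\int_{\mathbb T}\varphi\circ X\ge0$. ∎

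### B. Tests on Finitely Many Copies

The main step is to show that discs are the only obstruction to testing.

**Lemma 6.** Let $\rho\in\mathcal D^K$ and $N=|v|\ge N_0$. If $n_i\ge v_i+\sqrt N$ for all $i$, then there is a test $M$ such that

$$\operatorname{Tr}M\rho^{\otimes n}\ge1-\frac4N,\qquad\sup_{\mu\in\mathcal S}\operatorname{Tr}M\mu^{\otimes n}\le e^{-\Gamma_v(\rho,\mathcal S)+C\sqrt N\log N}.$$

*Proof.* See Appendix A. ∎

This test depends on $\rho$. Our statistic does equally well without knowing $\rho$.

**Lemma 7.** Under the conditions of Lemma 6, suppose also that $|n|\le2N$. Then

$$\operatorname{Tr}\rho^{\otimes n}\big\{Z_{\sigma,n}\ge\Gamma_v(\rho,\mathcal S_\sigma)-C\sqrt N\log N\big\}\ge1-\frac3{\sqrt N}.$$

*Proof.* Let $M$ be the test of Lemma 6 for $\mathcal S_\sigma$. Write $\varrho=\rho^{\otimes n}$, $\omega'=\omega_{\sigma,n}$ and $\Pi=I-\{Z_{\sigma,n}\ge b\}$. Split $\operatorname{Tr}\Pi\varrho$ as $\operatorname{Tr}\Pi\varrho(I-M)+\operatorname{Tr}\Pi\varrho M$. The Cauchy–Schwarz inequality gives

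$$|\operatorname{Tr}\Pi\varrho(I-M)|\le\big(\operatorname{Tr}\varrho(I-M)^2\big)^{1/2}\le\frac2{\sqrt N}$$

and

$$|\operatorname{Tr}\Pi\varrho M|^2\le\|\omega'^{-1/2}\Pi\varrho\|_2^2\,\|M\omega'^{1/2}\|_2^2\le\operatorname{Tr}(\varrho^2\Pi\omega'^{-1})\,\operatorname{Tr}(M\omega').$$

Because $\omega_n$ and $\omega'$ commute, we have $\Pi\omega'^{-1}\le e^b\omega_n^{-1}$. By (9), $\operatorname{Tr}\varrho^2\omega_n^{-1}\le\gamma_n$. The last display is therefore at most

$$\gamma_n\exp\big(b-\Gamma_v(\rho,\mathcal S_\sigma)+C\sqrt N\log N\big).$$

This is at most $1/N$ for the stated threshold $b$, after increasing $C$. ∎

We also need an implication in the opposite direction.

**Lemma 8.** Suppose that a test $M$ satisfies $\operatorname{Tr}M\rho^{\otimes n}\ge\frac12$ and $\operatorname{Tr}M\mu^{\otimes n}\le e^{-r}$ for all $\mu\in\mathcal S$. For $s>0$ and $v=n+s\mathbf 1$,

$$\Gamma_v(\rho,\mathcal S)\ge r-\log2-\frac{2\kappa|v|}{\sqrt s}.$$

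*Proof.* Define

$$u(X)=\log\|M^{1/2}X^{\otimes n}\|_2^2+s\sum_i\log|\langle\rho_i^{1/2},X_i\rangle|^2.$$

Let $Y$ maximize $u$ subject to $\|Y_i\|_2=1$ for all $i$. Then $u(Y)\ge u(\rho^{1/2})\ge-\log2$, and every term of $u(Y)$ is nonpositive. After a change of phases, it follows that $\langle\rho_i^{1/2},Y_i\rangle\ge2^{-1/(2s)}$. Hence $\|Y_i-\rho_i^{1/2}\|_2\le s^{-1/2}$.

By homogeneity and the choice of $Y$,

$$u(X)-u(Y)\le\sum_iv_i\log\|X_i\|_2^2.$$

By the assumption on $M$, for every $\mu\in\mathcal S^\circ$,

$$u(X)-u(Y)\le\sum_iv_i\log\|X_i\|_{\mu_i}^2-r+\log2.$$

Integrate these bounds over the boundary of a disc centered at $Y$, and apply (3) to each term of $u$. This gives $\sum_iv_ic_i\ge\theta(r-\log2)$. Thus $\Gamma_v(YY^\dagger,\mathcal S)\ge r-\log2$, and Lemma 4 completes the proof. ∎

### C. $\delta$-correctness

Suppose that round $j$ selects $\sigma\ne\sigma_\rho$. Then $\rho\in\mathcal S_\sigma$. The copies in Step 3 are fresh, so (9) and Markov's inequality bound the conditional probability of stopping by $e^{-\ell}=\delta e^{-j}$. Summing over $j$ bounds the error probability by $\delta$. Almost sure termination is proved in the next subsection.

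### D. Expected Value of the Stopping Time

Fix an instance $\rho$ and write $T^*=T^*(\rho)$. Implicit constants may now depend on $\rho$. Consider a round in which $\ell$ is sufficiently large.

By Hoeffding's inequality and informational completeness, the event

$$\mathcal G=\Big\{\max_i\|\hat\rho_i-\rho_i\|_1\le\ell^{-2/5}\Big\}$$

fails with probability at most $\exp(-\Omega(\ell^{1/30}))$. On $\mathcal G$, the Powers–Størmer inequality and Lemma 4 give

$$|\Gamma_v(\hat\rho,\mathcal S_\sigma)-\Gamma_v(\rho,\mathcal S_\sigma)|\le2\kappa|v|\ell^{-1/5}\quad\text{for all }v,\sigma.\tag{12}$$

*1) Size of the selected batch.* Let $w$ attain (6), and put $N=(\ell+3h)/T^*$. On $\mathcal G$,

$$\Gamma_{Nw}(\hat\rho,\mathcal S_{\sigma_\rho})\ge\ell+3h-O(\ell^{4/5}).$$

By Lemma 7 applied to $\hat\rho$, the hypothesis $\sigma_\rho$ and the counts $\lceil Nw_i+\sqrt N\rceil$ satisfy the conditions of Step 2. The algorithm therefore selects a pair $(\sigma,n)$ with

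$$|n|\le\ell/T^*+O(h).\tag{13}$$

*2) Probability of stopping.* Apply Lemma 8 to $\hat\rho$ and the test $\{Z_{\sigma,n}\ge\ell+2h\}$, with $s=h/2$. By (9), we may take $r=\ell+2h-\log\gamma_n$. For $v=n+(h/2)\mathbf 1$, (12) and (13) then give

$$\Gamma_v(\rho,\mathcal S_\sigma)\ge\ell+2h-O(\ell^{4/5}).$$

We have $h/2\le|v|=O(\ell)$. Hence $n'_i\ge v_i+\sqrt{|v|}$ and $|n'|\le2|v|$. By Lemma 7, the outcome in Step 3 is at least $\ell+2h-O(\ell^{4/5})$, except with probability $O(h^{-1/2})$. This exceeds $\ell+\log\gamma_{n'}$. Including the failure of $\mathcal G$, the round fails to stop with probability $O(\ell^{-5/12})$.

Since $\ell\to\infty$ with $j$, the algorithm stops almost surely for every $\delta$.

*3) Summing over rounds.* A round never uses more than $\ell^2+2Kh$ copies. By (13) and the bound on the probability of $\mathcal G^c$, its expected cost is at most $\ell/T^*+O(\ell^{5/6})$.

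Put $L=\log(1/\delta)$. For large $L$, round $j$ is reached with probability at most $p^{j-1}$, where $p=O(L^{-5/12})$. Therefore

$$\mathbb E_\rho[\tau]\le\sum_{j\ge1}p^{j-1}\Big(\frac{L+j}{T^*}+O\big((L+j)^{5/6}\big)\Big)=\frac L{T^*}+O(L^{5/6}).$$

This proves Theorem 2. ∎

## VII. Discussions

### A. The Composite Stein Exponent

Take $K=1$. Let $\beta_n(\varepsilon)$ be the least value of $\sup_{\mu\in\mathcal S}\operatorname{Tr}M\mu^{\otimes n}$ over tests with $\operatorname{Tr}M\rho^{\otimes n}\ge1-\varepsilon$.

**Corollary 1.** Let $\mathcal S$ be a nonempty finite union of compact convex sets of states, each containing a full-rank state. For every state $\rho$ and every $\varepsilon\in(0,1)$,

$$\lim_{n\to\infty}-\frac1n\log\beta_n(\varepsilon)=\Gamma_1(\rho,\mathcal S).$$

*Proof.* Lemma 6 with $v=n-\sqrt n$ gives the lower bound. For every disc, (8) applied to an optimal test gives $\log(1-\varepsilon)\le nc_1+\theta\log\beta_n(\varepsilon)$. Hence the upper limit is at most $c_1/\theta$. ∎

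For convex $\mathcal S$ containing a full-rank state, this identifies the regularized relative entropy of [11] with $\Gamma_1$. The corollary also covers every finite set of full-rank alternatives.

### B. Approximating the Constant

The infimum in (5) is over an infinite-dimensional family. Nevertheless, $T^*$ has finite approximations with a uniform error bound. Let $b_n$ be the largest $b$ with $\operatorname{Tr}\rho^{\otimes n}\{Z_{\sigma_\rho,n}\ge b\}\ge\frac12$.

**Corollary 2.** For every instance $\rho$ and every integer $N\ge N_0$,

$$\Big|T^*(\rho)-\frac1N\max_{|n|=N}b_n\Big|\le CN^{-1/3}.$$

*Proof.* By (9) and Lemma 8 with $s=N^{2/3}$, every $n$ with $|n|=N$ satisfies $b_n\le(N+KN^{2/3})T^*+CN^{2/3}$. Conversely, let $w$ attain (6). Lemma 7 with $v=(N-K\sqrt N-K)w$ gives some $n$ with $|n|=N$ and $b_n\ge|v|T^*-C\sqrt N\log N$. Now use $T^*\le\log\kappa$. ∎

### C. Questions Outside Our Results

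We keep $K$ and $d$ fixed as $\delta\to0$, and we make no claim about computational efficiency in these parameters. The choice of arm is classical, so superposed queries to different arms are not covered. We do not know the optimal order of the remainder in Theorem 2. We also do not have a closed form for $T^*$ at the non-commuting instances of Theorem 3(c).

## VIII. Conclusion

We determined the first-order number of copies needed to cluster or match unknown quantum states at fixed confidence. The lower bound is a change of measure along analytic discs, and measuring one universal observable attains it. The Holevo information gives the answer for two hypotheses and for commuting states. It underestimates the cost of finding an odd state at every non-commuting instance.

## Appendix A: Proof of Lemma 6

Put $r=\Gamma_v(\rho,\mathcal S)$ and $\psi=\rho^{1/2}$, and let $\Phi$ be the envelope of (11). By Lemma 5, $\Phi$ is plurisubharmonic and $\Phi(\psi)=0$.

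*1) A holomorphic function.* We use the Ohsawa–Takegoshi theorem [22] for extension from a point, as in [19]. For a bounded pseudoconvex domain $\Omega$, there is a constant $C_\Omega$ with the following property. For every plurisubharmonic $\Phi$ on $\Omega$ and every $x\in\Omega$ with $\Phi(x)>-\infty$, some holomorphic $f$ satisfies

$$f(x)=1,\qquad\int_\Omega|f|^2e^{-\Phi}\le C_\Omega e^{-\Phi(x)}.$$

Apply this with $x=\psi$ on the convex domain $\Omega=\{X:\max_i\|X_i\|_2<3\}$. If $\max_i\|X_i\|_2\le2$, the mean value inequality on a product of balls of radius $1/N$ gives

$$|f(X)|^2\le N^C\sup\Big\{e^{\varphi(Y)}:\max_i\|Y_i-X_i\|_2\le1/N\Big\}.$$

Let $\mathcal N_s$ be the set of tuples $X$ for which there are $\mu\in\mathcal S$ and $Y$ with $Y_iY_i^\dagger\le\mu_i$ and $\|X_i-Y_i\|_2\le s$ for all $i$. The two expressions in (11), together with Lemma 3, yield

$$|f(X)|^2\le N^C\prod_i\|X_i\|_2^{2v_i}\quad\text{if }1\le\|X_i\|_2\le2\text{ for all }i,\tag{14}$$

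$$|f(X)|^2\le N^Ce^{2\kappa sN-r}\quad\text{if }X\in\mathcal N_s\text{ and }s\le1.\tag{15}$$

*2) A homogeneous polynomial.* Let $f_m$ be the part of the Taylor series of $f$ that has degree $m_i$ in $X_i$ for each $i$. It is a Fourier coefficient of $f$ with respect to the phases of the $X_i$. Hence it also satisfies (14) and (15).

Evaluate (14) at $X_i=2\psi_i$ when $m_i>v_i$, and at $X_i=\psi_i$ otherwise. This gives

$$|f_m(\psi)|\le N^C\,2^{-\sum_i(m_i-v_i)_+}.$$

We have $\sum_mf_m(\psi)=1$. For $N\ge N_0$, the terms with some $m_i>v_i+\sqrt N$ contribute less than $\frac12$ in absolute value. There are at most $N^C$ other terms, so one of them has $|f_m(\psi)|\ge N^{-C}$.

Fix that $m$, and note that $m_i\le n_i$ for all $i$. The polynomial $P=f_m/f_m(\psi)$ satisfies $P(\psi)=1$, (14) and (15).

Write $P(X)=\langle V,X^{\otimes m}\rangle$ with $V\in\mathcal A_m$, and put $q=\dim\mathcal A_m\le N^C$. For independent $X_i$ that are uniform on the unit sphere of $\mathbb C^{d\times d}$, Schur's lemma gives $\mathbb E|P(X)|^2=\|V\|_2^2/q$. Thus (14) implies $\|V\|_2\le N^C$.

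*3) Amplifying the overlap.* For $t\in(0,1]$, define self-adjoint maps by

$$(R_tX)_i=tX_i+(1-t)\langle\psi_i,X_i\rangle\psi_i.$$

Their tensor power acts on $\mathcal A_m$ as $\sum_{k\ge0}t^k\Pi_k$, where the $\Pi_k$ are mutually orthogonal projectors that do not depend on $t$. The range of $\Pi_0$ is spanned by $\psi^{\otimes m}$. Since $P(\psi)=1$, we have $\Pi_0V=\psi^{\otimes m}$.

Put $y=1-1/N$. With $\mathrm{Ch}_J$ the Chebyshev polynomial of degree $J$, define

$$Q(x)=\frac{\mathrm{Ch}_J(x/y)}{\mathrm{Ch}_J(1/y)}=\sum_{j=0}^J\alpha_jx^j.$$

We have $\mathrm{Ch}_J(1/y)\ge\frac12(1+\sqrt{2/N})^J$. The absolute values of the coefficients of $\mathrm{Ch}_J$ sum to at most $(1+\sqrt2)^J$. For $N\ge N_0$, it follows that

$$Q(1)=1,\qquad|Q(y^k)|\le2e^{-J/\sqrt N}\ \ (k\ge1),\qquad\sum_j|\alpha_j|\le3^J.$$

Let $W=\sum_kQ(y^k)\Pi_kV$. Choosing $J=\lceil C\sqrt N\log N\rceil$ with $C$ large gives

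$$\|W-\psi^{\otimes m}\|_2\le1/N.\tag{16}$$

Moreover, $\langle W,X^{\otimes m}\rangle=\sum_j\alpha_jP(R_{y^j}X)$. If $XX^\dagger\in\mathcal S$, then $R_{y^j}X\in\mathcal N_{J/N}$ for all $j\le J$. By (15),

$$|\langle W,X^{\otimes m}\rangle|^2\le\eta:=9^JN^Ce^{2\kappa J-r}\quad\text{whenever }XX^\dagger\in\mathcal S.\tag{17}$$

*4) A trace-norm bound.* Decompose the representation $U\mapsto U^{\otimes m}$ of $\mathrm U(d)^K$ into irreducibles, with dimensions $d_\lambda$ and multiplicities $g_\lambda$. Every $B\in\mathcal A_m$ has the form $\bigoplus_\lambda B_\lambda\otimes I_{g_\lambda}$, and $q=\sum_\lambda d_\lambda^2$. For Haar-distributed $U$, Schur orthogonality and the Cauchy–Schwarz inequality give

$$\mathbb E\,|\operatorname{Tr}BU^{\otimes m}|^2=\sum_\lambda\frac{g_\lambda^2\|B_\lambda\|_2^2}{d_\lambda}\ge\sum_\lambda\frac{g_\lambda^2\|B_\lambda\|_1^2}{d_\lambda^2}\ge\frac{\|B\|_1^2}q.$$

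Take $B=W^\dagger(\mu^{1/2})^{\otimes m}$ with $\mu\in\mathcal S$. Applying (17) at $X=\mu^{1/2}U$ shows that $\|B\|_1^2\le q\eta$.

By Carathéodory's theorem, every $\omega$ in the convex hull of $\{\mu^{\otimes m}:\mu\in\mathcal S\}$ is a mixture of at most $q+1$ such states. The function $A\mapsto\operatorname{Tr}A^{1/2}$ is subadditive on positive operators. Therefore

$$\operatorname{Tr}(WW^\dagger)^{1/2}\omega^{1/2}\le\operatorname{Tr}(W^\dagger\omega W)^{1/2}\le\sqrt{q(q+1)\eta}.\tag{18}$$

*5) The test.* Put $b=1/(N^2q(q+1)\eta)$. By (2) and (18), for each such $\omega$, some test $M$ satisfies

$$\operatorname{Tr}(I-M)WW^\dagger+b\operatorname{Tr}M\omega\le1/N.$$

The left-hand side is affine in $M$ and in $\omega$, and both range over compact convex sets. By the minimax theorem, one $M$ works for all $\omega$.

From (16), $\|WW^\dagger-\rho^{\otimes m}\|_1\le3/N$. Hence $\operatorname{Tr}M\rho^{\otimes m}\ge1-4/N$. For $\mu\in\mathcal S$,

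$$\operatorname{Tr}M\mu^{\otimes m}\le Nq(q+1)\eta\le e^{-r+C\sqrt N\log N}.$$

Extending $M$ by the identity on the unused copies completes the proof. ∎

## Appendix B: Proof of Theorem 3

### I. Part (a)

Let $\rho\in\mathcal D^K$ be arbitrary, and let $\mu\in\mathcal S^\circ$. Apply data processing to the test of Lemma 6, with $v=Nw$ and $n_i=\lceil Nw_i+\sqrt N\rceil$. This gives

$$\sum_in_iD(\rho_i\|\mu_i)\ge N\Gamma_w(\rho,\mathcal S)-o(N).$$

Hence $\Gamma_w(\rho,\mathcal S)\le\sum_iw_iD(\rho_i\|\mu_i)$.

Suppose that $\Lambda_\sigma\subseteq\mathcal S$. On each block $B$ of $\sigma$, take $\mu_i=(1-s)\bar\rho_B+sI/d$, or $\mu_i=I/d$ if $w_B=0$. Letting $s\to0$ and using (10) gives

$$\Gamma_w(\rho,\mathcal S)\le\sum_{B\in\sigma}\chi_B(\rho,w).\tag{19}$$

This proves (a).

### II. Part (b)

Suppose first that the $\rho_i$ are diagonal in a common basis. Apply Lemma 1 to the algorithm that measures one copy of arm $i$ in this basis. It gives $c_i\ge\int_ED(\rho_i\|\operatorname{diag}\mu_i(\zeta))$.

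Taking diagonals preserves equalities between arms. On each block, the weighted sum of classical relative entropies is minimized by the pooled distribution [4, Lemma 2]. Therefore

$$\sum_iw_ic_i\ge\theta\min_{\sigma\ne\sigma_\rho}\sum_{B\in\sigma}\chi_B(\rho,w),$$

and $T^*=T_\chi$.

Now suppose that $\mathcal C=\{\sigma_\rho,\sigma\}$. Fix a vector $n$ of positive integers, and write $\varrho=\rho^{\otimes n}$ and $\omega'=\omega_{\sigma_\rho,n}$. Apply Lemma 1 to the measurement of $Z_{\sigma_\rho,n}$. The inequality $D(P\|Q)\ge\mathbb E_PZ-\log\mathbb E_Qe^Z$ and (9) give

$$\Gamma_n(\rho,\Lambda_\sigma)\ge\operatorname{Tr}\varrho Z_{\sigma_\rho,n}-\log\gamma_n\ge-\sum_in_iH(\rho_i)-\operatorname{Tr}\varrho\log\omega'-2\log\gamma_n.\tag{20}$$

The second step uses $D(\varrho\|\omega_n)\le\log\gamma_n$.

Let $\tilde\varrho$ be the average of $\varrho$ over all permutations of the copies within each block of $\sigma$. Let $\xi=\bigotimes_B\bar\rho_B^{\otimes n_B}$, where the pooled states use the weights $n$. Expand $\xi$ as a mixture over sequences of arm labels. The sequences with counts $n$ have total probability at least $(|n|+1)^{-K}$, and their average is $\tilde\varrho$. Thus $\tilde\varrho\le(|n|+1)^K\xi$.

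Since $\omega'$ is invariant under the same permutations,

$$-\operatorname{Tr}\varrho\log\omega'=-\operatorname{Tr}\tilde\varrho\log\omega'\ge H(\tilde\varrho)\ge-\operatorname{Tr}\tilde\varrho\log\xi-K\log(|n|+1).$$

We also have $-\operatorname{Tr}\tilde\varrho\log\xi=\sum_Bn_BH(\bar\rho_B)$. Substituting in (20) gives

$$\Gamma_n(\rho,\Lambda_\sigma)\ge\sum_{B\in\sigma}\chi_B(\rho,n)-C\log(|n|+1).$$

Replace $n$ by $kn$, divide by $k$, and let $k\to\infty$. This proves equality in (19) for positive rational $w$. The right-hand side of (19) is continuous in $w$, so $T^*=T_\chi$.

### III. Part (c)

We first give a necessary condition for the relative-entropy bound to be attained. Powers of a state are taken on its support and are zero on its kernel.

**Lemma 9.** Let $\rho\in\mathcal D^K$ and $\mu\in\mathcal S$, with $\operatorname{supp}\rho_i\subseteq\operatorname{supp}\mu_i$ for all $i$. Put $r=\sum_iw_iD(\rho_i\|\mu_i)$ and

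$$\rho_i(y)=\mu_i^{\mathrm iy/2}\rho_i\,\mu_i^{-\mathrm iy/2},\qquad y\in\mathbb R.$$

If $\Gamma_w(\rho,\mathcal S)\ge r$, then $\Gamma_w(\rho(y),\mathcal S)\ge r$ for all $y$.

*Proof.* Let $\Phi$ be the envelope of (11) for $(w,r)$. For $z=x+\mathrm iy$, define

$$X_i(z)=\mu_i^{z/2}\rho_i^{(1-z)/2},\qquad g(z)=\Phi(X(z))+rx.$$

By Lemma 5, $g(0)\ge0$. The tuple $X$ is entire, so $g$ is subharmonic on $\mathbb C$. The first expression in (11) gives

$$g(z)\le\sum_iw_i\log\operatorname{Tr}\mu_i^x\rho_i^{1-x}+rx.\tag{21}$$

The right-hand side is bounded for $0\le x\le1$. It vanishes at $x=0$, and so does its derivative, by the definition of $r$. It is therefore $O(x^2)$ near zero.

On the line $x=1$, we have $X_iX_i^\dagger\le\mu_i$. The second expression in (11) and Lemma 3 with $s\to0$ give $g\le0$ there. Thus $g\le0$ on both sides of the strip $0\le x\le1$.

Suppose that $\Gamma_w(\rho(y_0),\mathcal S)<r$. Since $X(\mathrm iy_0)X(\mathrm iy_0)^\dagger=\rho(y_0)$, Lemma 5 gives $g(\mathrm iy_0)<0$. By upper semicontinuity, there are $a>0$ and a bounded open interval $I$ such that $g(\mathrm it)\le-a$ for $t\in I$. The Poisson formula for the strip then gives, for some $a'>0$,

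$$g(x+\mathrm iy)\le-a\int_I\frac{\sin\pi x}{2(\cosh\pi(y-t)-\cos\pi x)}\,dt\le-a'x\qquad(0<x\le\tfrac12,\ |y|\le1).$$

Average $g$ over the circle $|z|=s$. Use this bound on the right half and (21) on the left half. The result is $g(0)\le-a's/\pi+O(s^2)$, which is negative for small $s$. This contradicts $g(0)\ge0$. ∎

Now consider odd state identification with $\rho_1\ne\rho_2=\dots=\rho_K$. The commuting case follows from (b). Suppose that $\rho_1$ and $\rho_2$ do not commute and that $T^*=T_\chi$. Let $w$ attain (6). By (19), it also attains $T_\chi$.

Define

$$F(a,b)=\min_{\nu\in\mathcal D}\big[aD(\rho_1\|\nu)+bD(\rho_2\|\nu)\big].$$

This function vanishes if $ab=0$. For $a>0$, it is strictly increasing in $b$, because its minimizer differs from $\rho_2$ by (10). The objective that defines $T_\chi$ equals $F(w_1,\,1-w_1-\max_{j\ge2}w_j)$. Its maximizer therefore has $w_1=a>0$ and $w_2=\dots=w_K=b>0$.

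Put

$$\nu=\frac{a\rho_1+(K-2)b\rho_2}{1-b},\qquad\mu=(\nu,\dots,\nu,\rho_2).$$

The tuple $\mu$ belongs to the hypothesis that arm $K$ is odd, and

$$r:=\sum_iw_iD(\rho_i\|\mu_i)=T_\chi=\Gamma_w(\rho,\mathrm{Alt}(\rho)).$$

So Lemma 9 applies. Its orbit conjugates arms $1,\dots,K-1$ by $\nu^{\mathrm iy/2}$ and leaves arm $K$ fixed. Since $\rho_2$ does not commute with $\nu$, we can choose $y$ with $\rho_2(y)\ne\rho_2$.

Consider the hypothesis that arm 2 is odd. Its only nontrivial block is $B=\{1,3,\dots,K\}$. Conjugation by $\nu^{\mathrm iy/2}$ preserves relative entropy to $\nu$, so

$$\sum_{i\in B}w_iD(\rho_i(y)\|\nu)=r.$$

The pooled state of $\rho(y)$ on $B$ is

$$\nu+\frac b{1-b}\big(\rho_2-\rho_2(y)\big)\ne\nu.$$

By (10), $\chi_B(\rho(y),w)<r$. By (19), $\Gamma_w(\rho(y),\mathrm{Alt}(\rho))<r$, which contradicts Lemma 9. Hence $T^*<T_\chi$. ∎
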